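\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\subjectto}{subject\;to}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}

\title{A Short Proof of the Dual Network Theorem\\ via Exact Back-Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wong and Kolter that the dual of the linear programming relaxation of a ReLU network is a backward network with one free slope per unstable unit. The idea is that \emph{back-substitution loses nothing when the slopes are chosen well}: a lower bound on a convex function plus a ReLU survives when the ReLU is replaced by a suitable line through the origin, and the slope of that line is an explicit supremum. Applying this to one unit after another proves the theorem, including attainment of the exact LP value. We assume no strong duality, complementary slackness, conjugate calculus or minimax theorem. The proof also makes explicit a convention behind the theorem, namely that the activation bounds hold for the relaxed network. We show that the bounds of Wong and Kolter always do, and that the theorem can fail for bounds that do not.
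\end{abstract}

\section{Introduction}

A common way to certify a ReLU classifier against adversarial examples is to replace the graph of each ReLU by a triangle and minimize a classification margin over the resulting polytope. \citet{wong2018} showed that the dual of this linear program (LP) can be written as a network that runs backward through the classifier and has free parameters $\alpha_{i,j}\in[0,1]$. Their theorem contains two claims. Every choice of $\alpha$ gives a feasible dual solution, and the best choice gives an \emph{optimal} one.

The first claim has well-known short derivations. The difficulty lies in the second. The original proof forms the dual LP with six families of multipliers, then eliminates most of them by complementary slackness, on the ground that the upper and lower sides of a triangle are never tight together. This relies on the duality theory of linear programming. It also leaves a case open, since the sides do meet at two corners of the triangle, and the maximum of even a single ReLU is attained at one of them.

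In this paper we prove the theorem by evaluating the primal LP directly. The outputs of the last ReLU layer range over intervals, so each can be moved to the better endpoint. An upper endpoint is affine in the input of the unit. A lower endpoint is a ReLU, and a one-dimensional lemma replaces it by a line without changing the minimum. What remains is the same problem with one layer fewer, and its coefficients are the next layer of the dual network.

\section{Background and Related Work}

The triangle relaxation appears in \citet{ehlers2017}. Substituting linear bounds backward through a network is the basis of Fast-Lin, CROWN and DeepPoly \citep{weng2018,zhang2018,singh2019}, and \citet{salman2019} explain how these methods correspond to the dual network. We take the substitution from this line of work, where it serves to prove a lower bound. More recently, \citet{chiu2026} present it as a dynamic program over layers and note that it is exact for one layer whose input ranges over a box. We use a recursion of the same form, with equality on the whole relaxed set at every depth.

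A second line of work concerns equality with the LP. \citet{salman2019} prove strong duality for general layerwise relaxations, and obtain the backward pass as a lower bound on the dual optimum. \citet{xu2021} optimize the slopes and infer equality with the LP from their interpretation as dual variables. They also show that equality can fail once branching constraints are added. \citet{wang2021} extend the equality to such constraints, again through the Lagrangian dual of the LP. All the derivations of the full theorem that we know of use convex duality.

The closest primal results are those of \citet{lyu2020} and \citet{bunel2020}. Lyu et al.\ show that, under a self-consistency condition, CROWN exactly solves the weaker LP that has a \emph{single} lower line per unit. The triangle has two, and our lemma is what reduces them to one. Bunel et al.\ view the relaxation as a sequence of choices from intervals. Their Assumption~3, that these intervals are never empty, is the consequence of Property~\ref{prop:bounds} that we use.

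Finally, the lemma itself is classical in substance. Its proof is the one-dimensional extension step of the Hahn--Banach theorem, and building a minimax identity from a one-parameter case is an idea found in \citet{kneser1952}. Our contribution is to show that this step and back-substitution together prove the whole theorem.

\section{Deriving the Dual Network}

We proceed in three steps. We first describe the relaxation one layer at a time, then state the theorem and the lemma behind it, and then check that the usual activation bounds meet the theorem's requirement. We close with the resulting robustness guarantee. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Outer Bounds, Layer by Layer}

Write $[a]_+=\max\{a,0\}$ and $[a]_-=\max\{-a,0\}$, elementwise for vectors. The network $f_\theta$ maps $z_1$ to $\hat z_k$ by $\hat z_{i+1}=W_iz_i+b_i$ for $1\le i<k$, with $z_i=[\hat z_i]_+$ for $1<i<k$. Fix an input $x$ and a radius $\epsilon\ge0$.

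Each hidden layer has bounds $\ell_i\le u_i$. These divide its units into the inactive set $\I_i^-$, where $u_{i,j}\le0$; the unstable set $\I_i$, where $\ell_{i,j}<0<u_{i,j}$; and the remaining, active set $\I_i^+$. For $j\in\I_i$ put $d_{i,j}=u_{i,j}/(u_{i,j}-\ell_{i,j})$. On input $y$, the relaxed layer may output any $z$ in the box $T_i(y)$ given by
\begin{equation}\label{eq:box}
\begin{aligned}
&z_j=0 && j\in\I_i^-,\\
&z_j=y_j && j\in\I_i^+,\\
&[y_j]_+\le z_j\le d_{i,j}(y_j-\ell_{i,j}) && j\in\I_i.
\end{aligned}
\end{equation}
The last line stands for the three linear inequalities of the triangle. For a vector $c$, the LP of interest is
\begin{equation}\label{eq:lp}
\begin{aligned}
\minimize\;\;&c^T\hat z_k\\
\subjectto\;\;&\|z_1-x\|_\infty\le\epsilon,\\
&\hat z_{i+1}=W_iz_i+b_i\quad(1\le i<k),\\
&z_i\in T_i(\hat z_i)\quad(1<i<k).
\end{aligned}
\end{equation}
We call its value $p^\star$. The pre-activations that the relaxed network can reach form the sets
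\begin{equation}\label{eq:sets}
\begin{aligned}
P_2&=\{W_1z+b_1:\|z-x\|_\infty\le\epsilon\},\\
P_{i+1}&=\{W_iz+b_i:y\in P_i,\ z\in T_i(y)\}.
\end{aligned}
\end{equation}
By induction, each is an affine image of a compact convex set. The last one, $P_k$, is the convex outer adversarial polytope, and $p^\star=\min_{y\in P_k}c^Ty$.

When we call $\ell$ and $u$ bounds, we mean the following.

\begin{property}\label{prop:bounds}
For $1<i<k$, every $y\in P_i$ satisfies $\ell_i\le y\le u_i$.
\end{property}

It implies that $[y]_+\in T_i(y)$ for all $y\in P_i$. Hence these boxes are nonempty, and each $P_i$ contains the true pre-activations of all perturbed inputs. The property is not stated separately by \citet{wong2018}. It holds automatically for their bounds (Section~\ref{sec:bounds}), and their theorem is false if it is simply dropped (Section~\ref{sec:example}).

\subsection{Exact Optimization via Back-Substitution}

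Given slopes $\alpha_{i,j}\in[0,1]$, the dual network $\nu=g_\theta(c,\alpha)$ starts from $\nu_k=-c$ and computes, for decreasing $i$,
\begin{equation}\label{eq:dual}
\hat\nu_i=W_i^T\nu_{i+1},\qquad
\nu_{i,j}=
\begin{cases}
0&j\in\I_i^-\\
\hat\nu_{i,j}&j\in\I_i^+\\
d_{i,j}[\hat\nu_{i,j}]_+-\alpha_{i,j}[\hat\nu_{i,j}]_-&j\in\I_i,
\end{cases}
\end{equation}
ending with $\hat\nu_1$. Its objective is
\begin{equation}\label{eq:J}
J_\epsilon(x,\nu)=-\sum_{i=1}^{k-1}\nu_{i+1}^Tb_i-x^T\hat\nu_1-\epsilon\|\hat\nu_1\|_1
+\sum_{i=2}^{k-1}\sum_{j\in\I_i}\ell_{i,j}[\nu_{i,j}]_+.
\end{equation}

\begin{theorem}[Theorem 1 of Wong and Kolter]\label{thm:dual}
For bounds with Property~\ref{prop:bounds} and any $c$, the dual of \eqref{eq:lp} reduces to
\begin{equation}\label{eq:max}
\maximize_\alpha\;\;J_\epsilon(x,g_\theta(c,\alpha))\qquad
\subjectto\;\;\alpha_{i,j}\in[0,1]
\end{equation}
in the following sense.
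\begin{enumerate}
\item[(a)] The maximum in \eqref{eq:max} is attained and equals $p^\star$.
\item[(b)] For every $\alpha$, the vectors $g_\theta(c,\alpha)$ extend to a feasible point of the dual LP with value $J_\epsilon(x,g_\theta(c,\alpha))$. For a maximizing $\alpha$, this point is dual optimal.
\end{enumerate}
\end{theorem}

Part (a) is the substance, and part (b) translates it into the language of multipliers. The only tool needed is the following lemma.

\begin{lemma}\label{lem:slope}
Let $\varphi$ be a convex and $h$ an affine real function on a convex set $C$, and let $t\in\mathbb R$. If $\varphi+[h]_+\ge t$ on $C$, then there is an $\alpha\in[0,1]$ such that $\varphi+\alpha h\ge t$ on $C$.
\end{lemma}

Since $\varphi$ need only be convex, it can hold the other ReLUs of a layer while one of them is replaced. This explains both terms in the last line of \eqref{eq:dual}. A unit with $\hat\nu_{i,j}>0$ moves to the top of its interval, which has slope $d_{i,j}$. A unit with $\hat\nu_{i,j}<0$ moves to the bottom, where the lemma supplies the slope $\alpha_{i,j}$.

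The proof of (a) uses the shape of the input ball only to minimize one linear function over it. It therefore covers every norm, with the dual norm in place of $\|\hat\nu_1\|_1$.

\subsection{Checking the Activation Bounds}\label{sec:bounds}

Algorithm~1 of \citet{wong2018} computes the bounds in order of increasing $i$. Let $J^{(i)}(c,\alpha)$ be the objective \eqref{eq:J} for the network cut off at $\hat z_i$, which involves only the bounds of earlier layers. The algorithm evaluates, in matrix form,
\begin{equation}\label{eq:alg}
\ell_{i,j}=J^{(i)}(e_j,d),\qquad u_{i,j}=-J^{(i)}(-e_j,d).
\end{equation}

\begin{corollary}\label{cor:bounds}
The bounds \eqref{eq:alg} have Property~\ref{prop:bounds}. With these bounds, Theorem~\ref{thm:dual} thus holds for every network and all $x$, $\epsilon$ and $c$.
\end{corollary}

The same proof applies if each bound is computed with its own slopes in $[0,1]$ in place of $d$.

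\subsection{Robustness Guarantees}

For completeness we also recover the bound used for training, Theorem~2 of \citet{wong2018}. The deduction is theirs.

\begin{corollary}\label{cor:loss}
Assume Property~\ref{prop:bounds} and fix a label $y^\star$. Let the loss $L(\cdot,y^\star)$ be nondecreasing in each logit other than $y^\star$, and unchanged when one constant is added to all logits. Put $J_j=J_\epsilon(x,g_\theta(e_{y^\star}-e_j,\alpha))$ for any slopes $\alpha$ in $[0,1]$. Then
\[
\max_{\|\Delta\|_\infty\le\epsilon}L(f_\theta(x+\Delta),y^\star)\le L(-J,y^\star).
\]
\end{corollary}

\section{A 1D Example}\label{sec:example}

Here we show that bounds valid only for the \emph{unrelaxed} network do not suffice for Theorem~\ref{thm:dual}. Take a scalar input with $x=0$ and $\epsilon=1$, and let
\[
\hat z_2=(z_1,z_1),\qquad \hat z_3=z_{2,1}-z_{2,2},\qquad \hat z_4=(0,z_3),\qquad c=e_1-e_2.
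\]
Give both units of layer 2 the exact bounds $[-1,1]$. In the true network $\hat z_3$ is identically zero, so $[\ell_3,u_3]=[-\frac14,\frac14]$ is valid for it. Property~\ref{prop:bounds} fails, because $\frac12\in P_3$.

The LP constraints $\hat z_3\le z_3\le\frac12(\hat z_3+\frac14)$ force $z_3\le\frac14$. Equality holds at $z_1=0$, $z_2=(\frac14,0)$, so the LP and its dual have value $-\frac14$. The dual network gives $\nu_3=\frac12$ and $\nu_2=(\frac14,-\frac12\alpha_{2,2})$, and so
\[
J_\epsilon(x,g_\theta(c,\alpha))=-\tfrac38-\left|\tfrac14-\tfrac12\alpha_{2,2}\right|\le-\tfrac38.
\]
The last triangle restricts the choices made in the layer before it, and no choice of slopes captures that restriction.

\section{Conclusion}

We have proved the dual network theorem by repeating two steps: optimize over an interval, and replace a ReLU by a line. The LP value is obtained before any multiplier is introduced, and strong duality for this LP comes out as a consequence. Because we never ask which constraints are tight at an optimum, the corners of the triangle need no separate treatment. The argument gives no faster way to find the best slopes, since each is defined by a supremum over a set $P_i$.

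\begin{thebibliography}{99}

\bibitem[Bunel et~al.(2020)]{bunel2020}
R.~Bunel, O.~Hinder, S.~Bhojanapalli, and K.~Dvijotham.
An efficient nonconvex reformulation of stagewise convex optimization problems.
In \emph{NeurIPS}, 2020. arXiv:2010.14322.

\bibitem[Chiu et~al.(2026)]{chiu2026}
H.-M. Chiu, H.~Li, H.~Zhang, and R.~Y. Zhang.
Affine-image propagation for tight and scalable neural network verification.
arXiv:2611.26978, 2026.

\bibitem[Ehlers(2017)]{ehlers2017}
R.~Ehlers.
Formal verification of piece-wise linear feed-forward neural networks.
In \emph{ATVA}, 2017.

\bibitem[Kneser(1952)]{kneser1952}
H.~Kneser.
Sur un th\'eor\`eme fondamental de la th\'eorie des jeux.
\emph{C. R. Acad. Sci. Paris}, 234:2418--2420, 1952.

\bibitem[Lyu et~al.(2020)]{lyu2020}
Z.~Lyu, C.-Y. Ko, Z.~Kong, N.~Wong, D.~Lin, and L.~Daniel.
Fastened CROWN: Tightened neural network robustness certificates.
In \emph{AAAI}, 2020. arXiv:1912.00574.

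\bibitem[Salman et~al.(2019)]{salman2019}
H.~Salman, G.~Yang, H.~Zhang, C.-J. Hsieh, and P.~Zhang.
A convex relaxation barrier to tight robustness verification of neural networks.
In \emph{NeurIPS}, 2019. arXiv:1902.08722.

\bibitem[Singh et~al.(2019)]{singh2019}
G.~Singh, T.~Gehr, M.~P\"uschel, and M.~Vechev.
An abstract domain for certifying neural networks.
\emph{Proc. ACM Program. Lang.}, 3(POPL), 2019.

\bibitem[Wang et~al.(2021)]{wang2021}
S.~Wang, H.~Zhang, K.~Xu, X.~Lin, S.~Jana, C.-J. Hsieh, and J.~Z. Kolter.
Beta-CROWN: Efficient bound propagation with per-neuron split constraints for neural network robustness verification.
In \emph{NeurIPS}, 2021. arXiv:2103.06624.

\bibitem[Weng et~al.(2018)]{weng2018}
T.-W. Weng, H.~Zhang, H.~Chen, Z.~Song, C.-J. Hsieh, D.~Boning, I.~S. Dhillon, and L.~Daniel.
Towards fast computation of certified robustness for ReLU networks.
In \emph{ICML}, 2018.

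\bibitem[Wong and Kolter(2018)]{wong2018}
E.~Wong and J.~Z. Kolter.
Provable defenses against adversarial examples via the convex outer adversarial polytope.
In \emph{ICML}, 2018. arXiv:1711.00851.

\bibitem[Xu et~al.(2021)]{xu2021}
K.~Xu, H.~Zhang, S.~Wang, Y.~Wang, S.~Jana, X.~Lin, and C.-J. Hsieh.
Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers.
In \emph{ICLR}, 2021. arXiv:2011.13824.

\bibitem[Zhang et~al.(2018)]{zhang2018}
H.~Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L.~Daniel.
Efficient neural network robustness certification with general activation functions.
In \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:slope}}

After subtracting $t$ from $\varphi$, the statement reads as follows.

\begin{lemma*}
If $\varphi$ is convex, $h$ is affine and $\varphi+[h]_+\ge0$ on a convex set $C$, then $\varphi+\alpha h\ge0$ on $C$ for some $\alpha\in[0,1]$.
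\end{lemma*}

\begin{proof}
Let $\alpha$ be the supremum of
\[
S=\{0\}\cup\{-\varphi(v)/h(v):v\in C,\ h(v)>0\}.
\]
By hypothesis no element of $S$ exceeds 1, so $\alpha\in[0,1]$. By construction, $\varphi+\alpha h\ge0$ wherever $h>0$.

Now let $h(w)\le0$. It suffices to show that $\varphi(w)+sh(w)\ge0$ for every $s\in S$. For $s=0$ this is the hypothesis. For $s=-\varphi(v)/h(v)$, put $r=-h(w)/h(v)\ge0$. Then $h$ vanishes at $(w+rv)/(1+r)\in C$, so convexity and the hypothesis give
\[
\varphi(w)+sh(w)=\varphi(w)+r\varphi(v)\ge(1+r)\,\varphi\Big(\frac{w+rv}{1+r}\Big)\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}}

We recall the two claims.

\begin{theorem*}
Under Property~\ref{prop:bounds}, (a) $\max_\alpha J_\epsilon(x,g_\theta(c,\alpha))=p^\star$, and (b) every $\alpha$ gives a dual feasible point of value $J_\epsilon(x,g_\theta(c,\alpha))$, which is optimal when $\alpha$ is a maximizer.
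\end{theorem*}

\begin{proof}
(a) Put $m_i=\min_{y\in P_i}(-\nu_i^Ty)$. Then
\begin{equation}\label{eq:ends}
m_k=p^\star,\qquad m_2=-\nu_2^Tb_1-x^T\hat\nu_1-\epsilon\|\hat\nu_1\|_1.
\end{equation}
We claim that for $1<i<k$ and any $\nu_{i+1}$,
\begin{equation}\label{eq:step}
m_{i+1}\ge m_i-\nu_{i+1}^Tb_i+\sum_{j\in\I_i}\ell_{i,j}[\nu_{i,j}]_+
\end{equation}
for every $\alpha_i$, with equality for some $\alpha_i$.

By \eqref{eq:sets}, $m_{i+1}+\nu_{i+1}^Tb_i$ is the minimum of $-\hat\nu_i^Tz$ over $y\in P_i$ and $z\in T_i(y)$. For each such $y$ the box $T_i(y)$ is nonempty by Property~\ref{prop:bounds}. Taking the better endpoint in each coordinate, the minimum over $z$ is
\[
F(y)=-\sum_{j\in\I_i^+}\hat\nu_{i,j}y_j
-\sum_{j\in\I_i}[\hat\nu_{i,j}]_+d_{i,j}(y_j-\ell_{i,j})
+\sum_{j\in\I_i}[\hat\nu_{i,j}]_-[y_j]_+.
\]
Replace each $[y_j]_+$ by $\alpha_{i,j}y_j$, one at a time. No replacement increases the function. By Lemma~\ref{lem:slope}, each can be made without changing its minimum $t$ over $P_i$: take $h(y)=[\hat\nu_{i,j}]_-y_j$, and let $\varphi$ be the sum of the other current terms, all of which are convex. Since $d_{i,j}[\hat\nu_{i,j}]_+=[\nu_{i,j}]_+$, the function left at the end is, by \eqref{eq:dual},
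\[
-\nu_i^Ty+\sum_{j\in\I_i}\ell_{i,j}[\nu_{i,j}]_+.
\]
Minimizing it over $P_i$ proves the claim.

Summing \eqref{eq:step} over $i$ and using \eqref{eq:ends} gives $p^\star\ge J_\epsilon(x,g_\theta(c,\alpha))$. The vector $\nu_{i+1}$ depends only on the slopes of layers after $i$. We may therefore choose $\alpha_{k-1},\dots,\alpha_2$, in that order, to make every step an equality.

\medskip
(b) Multipliers for an LP are dual feasible with value $J$ exactly when those of the inequalities are nonnegative and the Lagrangian is identically $J$. We list the multipliers and what they add to the Lagrangian, omitting the subscripts $i,j$ for single units.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{constraint}&\text{multiplier}&\text{contribution}\\\hline
\hat z_{i+1}-W_iz_i-b_i=0&\nu_{i+1}&\nu_{i+1}^T\hat z_{i+1}-\hat\nu_i^Tz_i-\nu_{i+1}^Tb_i\\\hline
\pm(z_1-x)-\epsilon\le0&[\hat\nu_1]_\pm&\hat\nu_1^T(z_1-x)-\epsilon\|\hat\nu_1\|_1\\\hline
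z=0\ \text{ or }\ z-\hat z=0&\hat\nu&\hat\nu z-\nu\hat z\\\hline
-z\le0&(1-\alpha)[\hat\nu]_-&\\
\hat z-z\le0&\alpha[\hat\nu]_-&\hat\nu z-\nu\hat z+\ell[\nu]_+\ \text{ in total}\\
z-d(\hat z-\ell)\le0&[\hat\nu]_+&
\end{array}
\]
When these are added to the objective $-\nu_k^T\hat z_k$, every primal variable cancels and \eqref{eq:J} remains. This proves feasibility, and does so for arbitrary bounds. Evaluating the Lagrangian at a primal optimum shows that no dual feasible point has value above $p^\star$. By (a), a maximizing $\alpha$ is therefore dual optimal.
\end{proof}

\subsection{Proof of Corollary \ref{cor:bounds}}

\begin{proof}
Suppose the property holds for all hidden layers before layer $i$, which is vacuous for $i=2$. Then Theorem~\ref{thm:dual}(a) applies to the network cut off at $\hat z_i$. Taking $c=\pm e_j$ gives $J^{(i)}(e_j,d)\le y_j\le-J^{(i)}(-e_j,d)$ for all $y\in P_i$. This is the property at layer $i$.
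\end{proof}

\subsection{Proof of Corollary \ref{cor:loss}}

\begin{proof}
Let $v=f_\theta(x+\Delta)$ with $\|\Delta\|_\infty\le\epsilon$. Since $v\in P_k$, Theorem~\ref{thm:dual}(a) gives $v_j-v_{y^\star}\le-J_j$ for every $j$. For $j=y^\star$ both sides are zero. Hence $L(v,y^\star)=L(v-v_{y^\star}\mathbf 1,y^\star)\le L(-J,y^\star)$.
\end{proof}

\end{document}
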